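\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\states}{\mathsf{S}}
\newcommand{\targets}{\mathsf{F}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\val}{\mathsf{V}}
\newcommand{\lb}{\mathsf{L}}
\newcommand{\ub}{\mathsf{U}}
\newcommand{\wb}{\mathsf{W}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\BopD}{\mathcal{B}^{\mathsf{D}}}
\newcommand{\bexit}{\mathsf{bexit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\smallskip\noindent{\bf#1}}

\begin{document}
\title{A Short Proof for Optimistic Value Iteration on Simple Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Optimistic VI on SSGs}
\institute{}
\maketitle

\begin{abstract}
Optimistic value iteration (OVI) approximates the value of a simple stochastic game (SSG) from below, guesses an upper bound and tries to verify it. The main theorem of Azeem et al.\ (2022) says that OVI with deflating is correct and terminates on every finite SSG, in exact arithmetic and with goal states held at~$1$. Its proof builds on the convergence theory of bounded value iteration and on the analysis of OVI for Markov decision processes. We give a \emph{short direct proof} that imports only the convergence of ordinary value iteration. It also shows that, for absolute precision and a lower bound close enough to the value, verification takes no more iterations than the game has states.
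\end{abstract}

\section{Introduction}\label{sec:intro}

\para{Simple stochastic games} (SSGs)~\cite{condon} are played on a finite set of states by Maximizer, who wants to reach a goal state, and Minimizer, who wants to prevent this. The owner of the current state picks an action, and chance then picks a successor. The \emph{value} of a state is the probability of reaching the goal from it under optimal play.

\para{Algorithms} for SSGs are often based on value iteration (VI), which approaches the value from below without reporting its error. Iterating from above does not supply the missing bound, since it can get stuck in \emph{end components} (ECs), where the play may remain forever. In Markov decision processes (MDPs), ECs can be collapsed~\cite{atva,hm}. In games, \emph{bounded} VI (BVI)~\cite{kkkw,ekkw} instead \emph{deflates} certain ECs, lowering their upper bounds to what Maximizer can get by leaving.

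\emph{Optimistic} VI (OVI), introduced for MDPs by Hartmanns and Kaminski~\cite{hk}, guesses an upper bound just above the lower bound and tries to verify it. Azeem, Evangelidis, K\v{r}et\'insk\'y, Slivinskiy and Weininger~\cite{source} combined OVI with deflating. Their Theorem~1 states that the resulting algorithm is correct and terminates on all SSGs.

Their proof~\cite[App.~A]{source} studies the Bellman operator with deflating as a map on a lattice. It shows that this map is monotonic and identifies its least fixpoint using~\cite[Lemma~3]{kkkw}.\footnote{That step asserts that deflating does not change functions below the value, which can fail. Let a Maximizer state $s$ have a self-loop and one exit, leading surely to a non-goal state $t$ of value $1$. If $f(s)=1$ and $f(t)=0$, deflating $\{s\}$ lowers $f(s)$ to $0$. Our proof does not need the assertion.} It then obtains uniqueness of the fixpoint from the convergence theorem for BVI~\cite[Thm.~2]{kkkw}, and finally refers to the case analysis of~\cite[Sec.~4.2]{hk}.

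\para{Our contribution.}
We prove the theorem without any of these steps. The work is done by two observations.

\paragraph{First observation.} The output of a verification step bounds the plain Bellman update that follows it (Lemma~\ref{lem:step}). This inequality gives correctness at once. It also shows that the outputs of successive steps decrease.

\paragraph{Second observation.} Once the lower bound is close to the value, each verification step brings at least one more state below an explicit threshold, until none is left (Lemma~\ref{lem:progress}). Termination follows by counting states. The count does not depend on the guess. This matters because OVI makes a new guess in every round, a point left implicit in~\cite{source}.

\para{In summary}, for the algorithm as stated in Section~\ref{sec:ovi}, we obtain:
\begin{itemize}
\item a proof of \cite[Thm.~1]{source}, for absolute and for relative precision, that imports only the convergence of VI from below (Section~\ref{sec:proof});
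\item for absolute precision, the fact that OVI still terminates if each verification phase is limited to as many iterations as there are states (Remark~\ref{rem:variants}).
\end{itemize}
The topological algorithm of~\cite{source} is a separate result, which we do not treat.

\para{Related work.}
Both observations have predecessors. Looking at the states where an upper bound is furthest from the value is a classical method for Markov chains~\cite[Thm.~10.19]{bk}. It underlies the convergence proof for BVI~\cite{kkkw,ekkw}, and Phalakarn, Tsai and Hasuo~\cite{pth} isolate it as the \emph{maximality inheritance principle} and apply it to a widest-path operator. Lemma~\ref{lem:progress} is a finite-step form of this argument. Its thresholds follow the layer-by-layer estimate of Haddad and Monmege~\cite{hm} for MDPs with collapsed ECs. From~\cite{kkkw} we also take the idea of passing to a bottom component, and two short facts that we reprove: a good lower bound rules out Minimizer's suboptimal actions, and the remaining ECs have constant value.

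Closest to Lemma~\ref{lem:step} is an invariant of Phalakarn and Hasuo~\cite[Sec.~4.4]{ph}, whose exit-based updates for parity games keep inductive bounds inductive. Our lemma assumes nothing of that kind about its input, so it applies to a guess. That a state which has passed the test of OVI keeps passing it is an idea of~\cite{hk}. Other stopping criteria for games are given in~\cite{kmw,svi}, and inductive bounds serve as certificates in~\cite{cert,wk}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Simple stochastic games}

\begin{definition}[SSG]
An SSG $\GG$ has a finite set $\states$ of states, each owned by Maximizer or by Minimizer, and a set $\targets\subseteq\states$ of goal states. Each state $s$ has a finite non-empty set $\Av(s)$ of actions, and each $a\in\Av(s)$ has a probability distribution $\delta(s,a,\cdot)$ on $\states$. The states in its support are the successors of $a$ at $s$.
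\end{definition}

As usual, goal states are absorbing. We write $n=|\states|$, and $p$ for the smallest positive transition probability. The \emph{value} $\val(s)$ is the supremum over Maximizer's strategies of the infimum over Minimizer's strategies of the probability of reaching $\targets$ from $s$.

Inequalities and minima of functions on $\states$ are pointwise, and we abbreviate $f(s,a)=\sum_{s'}\delta(s,a,s')f(s')$. An \emph{estimate} is a function $\states\to[0,\infty)$ that equals $1$ on $\targets$. The least estimate is the indicator function $\mathbf{1}_\targets$.

\subsection{Value iteration and deflating}

The \emph{Bellman operator} is given by
\[
\Bop(f)(s)=
\begin{cases}
\max_{a\in\Av(s)}f(s,a)&\text{if Maximizer owns $s$,}\\
\min_{a\in\Av(s)}f(s,a)&\text{if Minimizer owns $s$.}
\end{cases}
\]
It is monotonic and continuous, commutes with adding a constant, and maps estimates to estimates. The one result we import is that VI converges: $\Bop^i(\mathbf{1}_\targets)\to\val$ as $i\to\infty$, see~\cite{ch}. Thus $\Bop(\val)=\val$. Since $\Bop^i(\mathbf{1}_\targets)\le\Bop^i(f)$ for every estimate $f$, we also get:
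\begin{description}
\item[(V1)] If $f\le\val$ is an estimate, then $\Bop^i(f)\le\val$ for all $i$, and $\Bop^i(f)\to\val$.
\item[(V2)] If $f$ is an estimate with $\Bop(f)\le f$, then $\val\le f$.
\end{description}

Let $T\subseteq\states$. An action at a state of $T$ \emph{stays in} $T$ if all its successors lie in $T$, and is an \emph{exit} otherwise. The \emph{graph of} $T$ has vertex set $T$ and an edge $s\to s'$ whenever $s'$ is a successor of an action at $s$ that stays in $T$.

\begin{definition}[End component, best exit]
A set $T$ is an end component (EC) if its graph is strongly connected and has an edge, possibly a loop. For an estimate $f$, let $\bexit_f(T)$ be the maximum of $f(s,a)$ over all exits $a$ at Maximizer states $s\in T$, or $0$ if there are none.
\end{definition}

Every state of an EC has an action staying in it. The union of two intersecting ECs is an EC, so maximal ECs are pairwise disjoint.

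For an estimate $\lb$, let $\GG_\lb$ be the game in which each Minimizer state $s$ keeps only the actions minimizing $\lb(s,a)$, while Maximizer keeps all actions. The \emph{candidates} are the maximal ECs of $\GG_\lb$ inside $\states\setminus\targets$. These are the guessed ``simple end components'' of~\cite{kkkw,source}.

\begin{definition}[Bellman operator with deflating~\cite{kkkw,source}]
To compute $\BopD_\lb(\ub)$ for an estimate $\ub$, start with $h=\Bop(\ub)$. For each candidate $T$ in turn, let $b_T=\bexit_h(T)$ and replace $h$ by $\min(h,b_T)$ on $T$. The result is the final $h$.
\end{definition}

The result $\wb=\BopD_\lb(\ub)$ is an estimate and agrees with $\Bop(\ub)$ outside the candidates. As $h$ only decreases, every state $s$ of a candidate $T$ satisfies
\begin{equation}\label{eq:deflate}
\wb(s)=\min\bigl(\Bop(\ub)(s),\,b_T\bigr),
\qquad
\bexit_\wb(T)\le b_T\le\bexit_{\Bop(\ub)}(T).
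\end{equation}
This also holds if all candidates are deflated simultaneously, and we use nothing else about deflating.

\section{Optimistic Value Iteration}\label{sec:ovi}

Algorithm~\ref{alg:ovi} is the algorithm of~\cite{source}. We call each invocation a \emph{round}. A round runs VI until no state gains more than $\eps'$, guesses an upper bound, and tries to verify it. If this fails, the next round uses half of $\eps'$. The \emph{relative variant} tests $\Bop(\lb)(s)-\lb(s)>\eps'\,\Bop(\lb)(s)$ in Line~\ref{l:while} and guesses $(1+\eps)\lb(s)$ instead of $\lb(s)+\eps$ in Line~\ref{l:guess}. All arithmetic is exact.

\begin{algorithm}[t]
\caption{OVI for SSGs, following \cite[Algorithm~1]{source}.}\label{alg:ovi}
\begin{algorithmic}[1]
\Require SSG $\GG$, estimate $\lb\le\val$, precisions $\eps,\eps'>0$
\Procedure{OVI}{$\GG,\lb,\eps,\eps'$}
\While{$\Bop(\lb)(s)-\lb(s)>\eps'$ for some $s$}\label{l:while}
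  \State $\lb\gets\Bop(\lb)$\label{l:update}
\EndWhile
\State $\ub(s)\gets\lb(s)+\eps$ if $s\notin\targets$ and $\lb(s)>0$, and $\ub(s)\gets\lb(s)$ otherwise\label{l:guess}
\For{$\lceil 1/\eps'\rceil$ iterations}\label{l:for}\Comment{Verification phase}
  \State $\wb\gets\BopD_\lb(\ub)$
  \If{$\wb\le\ub$}\label{l:test}
    \State \textbf{return} $(\lb,\ub)$
  \EndIf
  \State $\ub\gets\min(\ub,\wb)$\label{l:min}
\EndFor
\State \textbf{return} OVI$(\GG,\lb,\eps,\eps'/2)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Thm.~1]{source}}]\label{thm:ovi}
For every SSG $\GG$, every estimate $\lb_0\le\val$ and every $\eps>0$, the call $\mathrm{OVI}(\GG,\lb_0,\eps,\eps)$ terminates. Its output satisfies $\lb\le\val\le\ub$ and $\ub-\lb\le\eps$. The same holds for the relative variant, with $\ub-\lb\le\eps\lb$.
\end{theorem}

Two details are written differently from the pseudocode of~\cite{source}.
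\begin{enumerate}
\item Line~\ref{l:guess} makes explicit the convention of~\cite[Sec.~2.2]{source} that goal states remain at $1$. The convention is needed. Let a state $s$ have a single action, which loops or moves to the goal with probability $\frac12$ each, and let $\lb_0=\mathbf{1}_\targets$. Then always $\ub(s)<1+\eps$. If the goal were kept at $1+\eps$, every test would fail at~$s$.
\item In~\cite{source}, Line~\ref{l:min} skips the goal states and the states with no path to $\targets$. This changes nothing, since $\ub$ and $\wb$ are both $1$ on the former and both $0$ on the latter.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:ovi}}\label{sec:proof}

We begin by reducing the two claims to the lemmata that follow.

\para{Correctness:}
We have $\lb\le\val$ by (V1). The bound on $\ub-\lb$ holds for the guess, and $\ub$ never increases afterwards. When the algorithm returns, $\wb\le\ub$, so Lemma~\ref{lem:step} reads $\Bop(\wb)\le\wb$. By (V2), $\val\le\wb\le\ub$.

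\para{Termination:}
Lemma~\ref{lem:progress} shows that, in late rounds, $n$ verification steps reduce the excess over $\val$ from $\eps$ to $(1-p^n)\eps$. This passes the test as soon as $\lb$ is within $p^n\eps$ of $\val$. Lemma~\ref{lem:term} gives the details and covers the relative variant.

\begin{lemma}\label{lem:step}
Let $\lb,\ub$ be estimates and $\wb=\BopD_\lb(\ub)$. Then $\Bop(\min(\ub,\wb))\le\wb$.
\end{lemma}
\begin{proof}
Let $f=\min(\ub,\wb)$. As $\Bop(f)\le\Bop(\ub)$, by~\eqref{eq:deflate} it suffices to show $\Bop(f)(s)\le b_T$ for $s$ in a candidate $T$. On $T$ we have $f\le\wb\le b_T$, so $f(s,a)\le b_T$ for every action $a$ staying in $T$. If Minimizer owns $s$, we are done, because such an action exists. If Maximizer owns $s$, every other action $a$ is an exit, and $f(s,a)\le\bexit_\wb(T)\le b_T$.\qed
\end{proof}

Now fix a round and imagine that its verification phase runs forever. Let $\ub_0$ be the guess, and put
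\[
\wb_{k+1}=\BopD_\lb(\ub_k),\qquad \ub_{k+1}=\min(\ub_k,\wb_{k+1}).
\]
Let $\wb_0$ be the estimate that equals $\val+\eps$ outside $\targets$. Then for all $k\ge0$,
\begin{equation}\label{eq:chain}
\ub_k\le\wb_k\qquad\text{and}\qquad\wb_{k+1}\le\Bop(\ub_k)\le\wb_k .
\end{equation}
The last inequality is Lemma~\ref{lem:step} for $k\ge1$. For $k=0$ it follows from $\Bop(\ub_0)\le\Bop(\val+\eps)=\val+\eps$. The other two hold by construction.

\begin{lemma}\label{lem:progress}
Suppose that
\begin{equation}\label{eq:good}
\val(s,a)\le\val(s)\quad\text{for every state $s$ and every action $a$ of $\GG_\lb$ at $s$.}
\end{equation}
If $\wb_j\le\val+c$ for a constant $c\ge0$, then $\wb_{j+n}\le\val+(1-p^n)c$.
\end{lemma}
\begin{proof}
We shift indices so that $j=0$, which preserves~\eqref{eq:chain}. All actions and graphs below are those of $\GG_\lb$. Let
\[
X_k=\{s\mid \wb_k(s)>\val(s)+(1-p^k)c\}.
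\]
These sets avoid $\targets$, and $X_{k+1}\subseteq X_k$ because $\wb_{k+1}\le\wb_k$ and $p\le1$. We show that the inclusion is strict whenever $X_k\neq\emptyset$. Then $X_n=\emptyset$, which is the claim.

Let $Y$ be the union of $X_k$ and all candidates that meet it. Candidates are disjoint, so any candidate meeting $Y$ lies in $Y$ and meets $X_k$. Let $C$ be a bottom strongly connected component of the graph of $Y$, i.e.\ one that no edge leaves.

Consider an exit $a$ of $C$ at a state $t$. It cannot stay in $Y$, so with probability at least $p$ it leads outside $X_k$, where $\wb_k-\val\le c-p^kc$. Since $\wb_k-\val\le c$ everywhere, \eqref{eq:good} gives
\begin{equation}\label{eq:exit}
\wb_k(t,a)\;\le\;\val(t,a)+c-p^{k+1}c\;\le\;\val(t)+(1-p^{k+1})c .
\end{equation}

\emph{Case 1: $C$ has no edge.} Then $C=\{s\}$ and no action at $s$ stays in $Y$. So $s$ lies in no candidate, and hence $s\in X_k$. Choose an action $a$ with $\Bop(\ub_k)(s)\le\ub_k(s,a)$: a maximizing one if Maximizer owns $s$, and any one otherwise. By~\eqref{eq:chain}, $\wb_{k+1}(s)\le\wb_k(s,a)$. As $a$ is an exit, \eqref{eq:exit} shows $s\notin X_{k+1}$.

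\emph{Case 2: $C$ has an edge.} Then $C$ is an EC, so it is contained in a candidate. That candidate is strongly connected in the graph of $Y$, so it equals $C$. In particular, $C$ meets $X_k$. Moreover, $\val$ is constant on $C$: by~\eqref{eq:good}, no edge leaves the set of states where $\val$ attains its minimum over $C$. Thus \eqref{eq:deflate}, \eqref{eq:chain} and~\eqref{eq:exit} give, for all $s\in C$,
\[
\wb_{k+1}(s)\le\bexit_{\Bop(\ub_k)}(C)\le\bexit_{\wb_k}(C)\le\val(s)+(1-p^{k+1})c .
\]
So $C$ does not meet $X_{k+1}$.\qed
\end{proof}

\begin{lemma}\label{lem:term}
Under the assumptions of Theorem~\ref{thm:ovi}, both variants of OVI terminate.
\end{lemma}
\begin{proof}
Every while-loop ends by (V1). (In the relative variant, states of value $0$ never satisfy its condition.) Suppose that there are infinitely many rounds. Then $\lb$ tends to $\val$ over the rounds. Indeed, if Line~\ref{l:update} is executed infinitely often, this is (V1). Otherwise the final $\lb$ satisfies $\Bop(\lb)\le\lb+\eps'$ for arbitrarily small $\eps'$, and $\lb=\val$ by (V2).

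It follows that~\eqref{eq:good} holds in all late rounds. For Maximizer it is immediate from $\Bop(\val)=\val$. If Minimizer has actions $a,a'$ with $\val(s,a)>\val(s)=\val(s,a')$, then eventually $\lb(s,a)>\lb(s,a')$, so $a$ is not in $\GG_\lb$.

For absolute precision, take such a round in which also $1/\eps'\ge n$, $\lb\ge\val-p^n\eps$, and $\lb$ is positive wherever $\val$ is. We claim that $\wb_n\le\ub_0$. On $\targets$ both sides are $1$. At any other state $s$ with $\val(s)>0$, Lemma~\ref{lem:progress} with $j=0$ and $c=\eps$ gives
\[
\wb_n(s)\le\val(s)+(1-p^n)\eps\le\lb(s)+\eps=\ub_0(s).
\]
Finally, $\ub_0$ vanishes wherever $\val$ does, so $\Bop(\ub_0)$ vanishes wherever $\Bop(\val)=\val$ does, and so does $\wb_n\le\Bop(\ub_0)$. This proves the claim. As the $\wb_k$ decrease,
\[
\wb_n\le\min(\ub_0,\wb_1,\dots,\wb_{n-1})=\ub_{n-1}.
\]
So the test in Line~\ref{l:test} succeeds by iteration $n$, a contradiction.

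For relative precision, fix $m\ge1$ such that $(1-p^n)^m$ is smaller than every positive value $\val(s)$. At these states $\val+(1-p^n)^m\eps<(1+\eps)\val$. In all late rounds, $m$ applications of Lemma~\ref{lem:progress} therefore give $\wb_{mn}\le\val+(1-p^n)^m\eps\le(1+\eps)\lb$ there. The rest of the argument is unchanged, with $mn$ in place of $n$.\qed
\end{proof}

\begin{remark}\label{rem:variants}
The proof also covers two modifications of the algorithm.
\begin{enumerate}
\item For absolute precision, the loop bound in Line~\ref{l:for} may be replaced by $n$, since Lemma~\ref{lem:term} uses only $n$ iterations.
\item The candidates may be recomputed in each iteration from any $\Bop^i(\lb)$, with $\lb$ still the bound that is returned. Lemma~\ref{lem:step} and the step from $X_k$ to $X_{k+1}$ each involve the candidates of one iteration only. Also, $\Bop$ does not increase the distance to $\val$ in the maximum norm, so in late rounds~\eqref{eq:good} holds for all $\Bop^i(\lb)$. The proof in~\cite{source} has to keep the candidates fixed, because it needs a single monotonic operator.
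\end{enumerate}
\end{remark}

\section{Conclusion}

Correctness and termination of OVI on SSGs follow from the convergence of VI, one inequality about a deflating step, and a count of states. No fixpoint of the deflating operator has to be identified. Our bound concerns only the length of a successful verification phase. It does not shorten the preceding VI, which must still bring the lower bound close to the value.

\end{document}
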